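# Uniform Dominance of Transfer Learning over Mallows' Cp with Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies when source data improve a regression model selected by an information criterion. Chen, Sahinidis and Gao proved that their transfer criterion, TLCp, has smaller mean squared error (MSE) than Mallows' Cp. Their theorem needs orthogonal designs, coefficients far from the selection threshold, tuning that uses the unknown task dissimilarity, and a dissimilarity below an unspecified constant. We remove the first three restrictions and quantify the fourth. For any full-rank designs and any penalty level, including those of Cp and BIC, we construct a calibrated criterion that does not use the dissimilarity. When the tasks share their coefficients, its error is stochastically smaller than that of target-only selection, for every coefficient vector. Its MSE remains smaller on an explicit ball of dissimilarities, whose radius has order $\sqrt{k/n}$ for $k$ well-conditioned features and samples of comparable size $n$. We show that the original tuning can fail in this generality. For orthogonal designs, we also prove that the original estimator needs no condition on the coefficients.

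## 1. Introduction

Regression models often have to be learned from few observations. Feature selection and transfer learning are two standard responses. Criteria such as Mallows' Cp (Mallows, 1973) and the Bayesian information criterion (BIC; Schwarz, 1978) reduce the number of fitted coefficients, while transfer learning adds observations from a related task. One would like to know that the second step does not spoil the first.

Finite-sample guarantees for transfer mostly concern estimators that do not select features. Green and Strawderman (1991) and Chen et al. (2015) improve on an unbiased estimator by shrinking it toward a possibly biased one, and Jing et al. (2026) study shrinkage with several sources. Obst et al. (2021) and Cherkaoui et al. (2025) give conditions for positive transfer in linear and ridge regression. For sparse models, Li et al. (2022) and Tian and Feng (2023) obtain improved rates of convergence. A better rate does not, however, order two risks at a given sample size and coefficient vector.

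The closest work is that of Chen, Sahinidis and Gao (2022), abbreviated CSG below. They combine Cp with the parameter sharing of Evgeniou and Pontil (2004) and compare the resulting TLCp estimator directly with Cp. Their main theorem, recalled in Section 2.3, is to our knowledge the strongest published comparison of this kind. It covers only orthogonal designs, and it excludes the coefficients near the selection threshold that motivate the method.

Our contributions are the following.

1. For arbitrary full-rank designs and any penalty level, we construct a calibrated TLCp estimator that dominates target-only selection for all coefficient vectors. The dominance is stochastic for identical tasks, and it holds in MSE within an explicit dissimilarity radius (Theorem 5).
2. We show that the tuning rule of CSG lacks this property, both for correlated designs and for large penalties (Proposition 4).
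3. For orthogonal Cp, we prove the theorem of CSG for their own estimator with no condition on the coefficients (Theorem 7). For a version that does not use the dissimilarity, we find the exact minimal gain for identical tasks and determine the radius up to a factor of 1.52 (Theorem 8).

Section 2 gives the background and Section 3 analyzes Cp. Section 4 presents the calibrated estimator and the main theorem. Section 5 treats orthogonal designs, Section 6 gives extensions, and Section 7 concludes. Proofs are collected in Appendix A.

## 2. Background

### 2.1 Preliminaries

The target and source samples are independent and satisfy
$$y=X\beta+\varepsilon,\qquad \tilde y=\tilde X(\beta+\delta)+\eta,$$
where $\varepsilon\sim N(0,\sigma_1^2I_n)$ and $\eta\sim N(0,\sigma_2^2I_m)$. The designs are fixed and have full column rank $k$. The variances are known, while $\beta$ and the dissimilarity $\delta$ are unknown. Put
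$$A=X^\top X/\sigma_1^2,\qquad B=\tilde X^\top\tilde X/\sigma_2^2 .$$
The two least squares estimators are $Z\sim N(\beta,A^{-1})$ and $H\sim N(\beta+\delta,B^{-1})$.

Let $\kappa$ be the condition number of $A$. Let $\zeta>0$ be the largest number with $B\succeq\zeta A$, and set $K=\zeta/(1+\zeta)$. The *orthogonal case* is $X^\top X=nI$ and $\tilde X^\top\tilde X=mI$, in which $\zeta=m\sigma_1^2/(n\sigma_2^2)$. We write $\phi$ for the standard normal density and $Q$ for its upper tail probability.

For a positive definite matrix $L$, write $\|x\|_L^2=x^\top Lx$ and $R_L(\hat\beta)=\mathbb E\|\hat\beta-\beta\|_L^2$. Rescaling $L$ does not affect risk comparisons, so we assume
$$\chi^{-1}A\preceq L\preceq A \tag{1}$$
for some $\chi\ge1$. The MSE, $\mathbb E\|\hat\beta-\beta\|_2^2$, corresponds to $L=\lambda_{\min}(A)I$ and $\chi=\kappa$. Prediction error corresponds to $L=A$ and $\chi=1$.

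### 2.2 Mallows' Cp

For $\lambda>0$, the target-only estimator is
$$\hat a=\arg\min_a\ \frac{\|y-Xa\|_2^2}{\sigma_1^2}+\lambda\|a\|_0=\arg\min_a\ \|a-Z\|_A^2+\lambda\|a\|_0 .$$
The choice $\lambda=2$ gives Cp, and $\lambda=\log n$ gives BIC.

### 2.3 Transfer Learning

The TLCp estimator of CSG is the component $w_1$ of the minimizer of
$$\lambda_1\|y-Xw_1\|_2^2+\lambda_2\|\tilde y-\tilde Xw_2\|_2^2+\frac12\sum_{i=1}^k\lambda_3^i\,(v_{1i}^2+v_{2i}^2)+\lambda_4\bar p. \tag{2}$$
Here $w_1=w_0+v_1$, $w_2=w_0+v_2$, and $\bar p$ counts the features used by either task.

In the orthogonal case, let $d_i=\sqrt n\,\delta_i/\sigma_1$ and $v=1/\zeta$. After substituting their auxiliary quantities, the tuning rule of CSG for $\lambda=2$ reads
$$\lambda_1=\sigma_2^2,\qquad\lambda_2=\sigma_1^2,\qquad\lambda_3^i=4\sigma_1^2\sigma_2^2/\delta_i^2,\qquad\lambda_4=c\,\sigma_1^2\sigma_2^2, \tag{3}$$
$$c=\min_i\left(1+\frac1{\sqrt{(1+d_i^2)(1+d_i^2/v)}}\right)\left(1+\frac{d_i^2}{1+v+d_i^2}\right).$$
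Their main result (Theorem 20 of the arXiv version) provides unspecified constants $\tilde\kappa,\rho>0$ such that TLCp has smaller MSE than Cp if $\|\delta\|_2<\tilde\kappa$ and, for every $i$,
$$\beta_i^2<\rho^2\qquad\text{or}\qquad\beta_i^2\ge\frac{2\sigma_1^2}{n}\Big[1+\sqrt{-\ln(\sqrt\pi K/8)}\Big]^2. \tag{4}$$

At $\delta=0$, and for a general penalty level, their rule becomes $\lambda_3^i=\infty$ and $\lambda_4=\lambda\sigma_1^2\sigma_2^2$, with $\lambda_1,\lambda_2$ unchanged. This tuning can be used for any designs and any $\delta$. We call the result the *pooled TLCp estimator*:
$$\hat w^{\rm pool}=\arg\min_w\ \|w-\bar Z\|_{A+B}^2+\lambda\|w\|_0,\qquad\bar Z=(A+B)^{-1}(AZ+BH).$$

## 3. Analysis of Mallows' Cp

### 3.1 Arbitrary Designs

Without orthogonality, Cp has no coordinatewise solution. We instead study its response to a pull toward a fixed point $q\in\mathbb R^k$. For $\nu\ge0$, define
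$$\theta_\nu=\arg\min_\theta\ \|\theta-Z\|_A^2+\lambda\|\theta\|_0+\nu\|\theta-q\|_L^2, \tag{5}$$
so that $\theta_0=\hat a$. The first observation is the classical exchange inequality for penalty methods (Fiacco and McCormick, 1968).

**Lemma 1.** *For every $Z$ and every choice of minimizers, $\|\theta_\nu-q\|_L$ is nonincreasing in $\nu$.*

The next result shows that the expected decrease is proportional to the number of features, wherever $\beta$ and $q$ lie.

**Proposition 2.** *For $\tau>0$, let*
$$p=2Q\big(\sqrt{2\lambda\kappa}\big),\qquad\gamma=\frac{\pi p^3\min(\tau,1)}{8\kappa\chi^3}. \tag{6}$$
*Then, for all $\beta,q\in\mathbb R^k$,*
$$\mathbb E\|\theta_\tau-q\|_L^2\le\mathbb E\|\theta_0-q\|_L^2-\gamma k .$$

### 3.2 Orthogonal Design

Orthogonal Cp is hard thresholding. For $x\sim N(\mu,1)$, let $r_t(\mu)=\mathbb E(x\mathbf 1\{|x|>t\}-\mu)^2$. Write $r=r_{\sqrt2}$ and
$$r_*=r(0)=2Q(\sqrt2)+2\sqrt2\,\phi(\sqrt2)=0.5724\ldots$$
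The following lemma weighs a reduction in variance against a bias, uniformly in $\mu$.

**Lemma 3.** *Let $0<s\le1$ and $\bar x\sim N(\mu+b,s)$. For all $\mu,b\in\mathbb R$,*
$$\mathbb E\big(\bar x\mathbf 1\{\bar x^2>2s\}-\mu\big)^2\le r(\mu)-r_*(1-s)+\tfrac34\sqrt s\,|b|+\tfrac85b^2 .$$
*In particular, $r(\mu)\ge r_*$.*

## 4. Calibrated TLCp Approach for Feature Selection

### 4.1 Limits of the Original Tuning

Applying the same criterion to more data can increase its risk, even when the tasks have identical coefficients and designs.

**Proposition 4.** *Let $\delta=0$ and $\tilde X=X$. In each of the following cases there are $\beta$ and $\sigma_2$ with $\mathrm{MSE}(\hat w^{\rm pool})>\mathrm{MSE}(\hat a)$:*

*(i) $k=1$ and any $\lambda\ge16$;*

*(ii) $\lambda=2$, any sufficiently large $k$, and a suitable non-orthogonal design.*

A theorem for all designs and penalty levels therefore needs a different tuning.

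### 4.2 Estimator of the Calibrated TLCp Approach

We use the source sample to reproduce the distribution of (5), with an anchor $q$ close to the unknown $\beta$. Set
$$\tau=\sqrt{1+\zeta}-1,\qquad M=A+\tau L .$$
By (1), $LA^{-1}L\preceq L\preceq A$. Hence $MA^{-1}M\preceq(1+\tau)^2A\preceq A+B$, and so
$$\Gamma=M^{-1}AM^{-1}-(A+B)^{-1}\succeq0 .$$
Define the *calibrated TLCp estimator* by
$$\hat w=\arg\min_w\ \|w-T\|_M^2+\lambda\|w\|_0,\qquad T=\bar Z-\Gamma^{1/2}(A^{-1}+B^{-1})^{-1/2}(H-Z). \tag{7}$$
This is one best subset problem of the same size as Cp. It involves no randomization and no knowledge of $\beta$ or $\delta$.

Suppose $B=\zeta A$ and $L=A$, as happens for the MSE in the orthogonal case. Then $\Gamma=0$, and (7) is exactly the TLCp estimator (2) with
$$\lambda_1=\sigma_2^2,\qquad\lambda_2=\sigma_1^2,\qquad\lambda_3^i=\infty,\qquad\lambda_4=\lambda\sigma_1^2\sigma_2^2\sqrt{1+\zeta}. \tag{8}$$
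In this case calibration only multiplies the complexity penalty by $\sqrt{1+\zeta}$.

### 4.3 MSE Metric of the Calibrated TLCp Estimator

**Theorem 5.** *Consider any full-rank designs, any $\lambda>0$, and any $L$ satisfying (1). Let $\gamma$ be given by (6), and put $\varrho=\sqrt\chi\,\|\delta\|_B/\tau$. The following statements hold for every $\beta\in\mathbb R^k$.*

*(i) For every $\delta$ and every $x\ge0$,*
$$\Pr\{\|\hat w-\beta\|_L>x+2\varrho\}\le\Pr\{\|\hat a-\beta\|_L>x\}.$$
*In particular, when $\delta=0$ the error of $\hat w$ is stochastically smaller than that of $\hat a$.*

*(ii) For every $\delta$,*
$$R_L(\hat w)\le R_L(\hat a)-\gamma k+4\varrho\big[(1+\sqrt\lambda)\sqrt k+\varrho\big].$$

*(iii) If*
$$\|\delta\|_B\le\frac{\gamma\tau\sqrt k}{10(1+\sqrt\lambda)\sqrt\chi}, \tag{9}$$
*then*
$$R_L(\hat w)\le R_L(\hat a)-\frac{\gamma k}2\le\Big(1-\frac{\gamma}{2(1+\sqrt\lambda)^2}\Big)R_L(\hat a).$$

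At $\delta=0$, part (i) orders every quantile and every positive moment of the error, however strongly the features are correlated.

To interpret (9), suppose the eigenvalues of $A$ and $B$ lie in $[c_1n,c_2n]$. Then (9) holds whenever $\|\delta\|_2\le c_3\sqrt{k/n}$, and the MSE falls by at least a fixed fraction. Both $c_3$ and this fraction depend only on $c_1,c_2,\lambda$. The constant $\gamma$ is small and has not been optimized. Section 5 gives much better constants in the orthogonal case.

**Remark 6.** The order $\sqrt k$ in (9) cannot be improved for this estimator. Take $B=\zeta A$ and $L=A$, and let $\min_i|\beta_i|\to\infty$. The differences $\hat a-Z$ and $\hat w-T$ are bounded, and they vanish with probability tending to one. Thus $R_L(\hat a)\to k$ and $R_L(\hat w)\to(1-K)k+K^2\|\delta\|_A^2$. Dominance for all $\beta$ forces $\|\delta\|_A^2\le k/K$.

## 5. MSE Metric of Orthogonal TLCp Estimators

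In this section the designs are orthogonal and $\lambda=2$. Here no calibration is needed. We first remove condition (4) from the theorem of CSG while keeping their estimator.

**Theorem 7.** *There is an absolute constant $c_0>0$ with the following property. Let $\hat w_1$ be the TLCp estimator tuned by (3). If $\max_i\delta_i^2\le c_0K\sigma_1^2/n$, then for every $\beta\in\mathbb R^k$,*
$$\mathrm{MSE}(\hat w_1)\le\mathrm{MSE}(\hat a)-\frac{Kk\sigma_1^2}{5n}.$$

Rule (3) requires $\delta$. The pooled estimator does not, and it admits a numerical guarantee.

**Theorem 8.** *Let $\Delta=\sqrt{n/k}\,\|\delta\|_2/\sigma_1$. For all $\beta,\delta\in\mathbb R^k$,*
$$\mathrm{MSE}(\hat w^{\rm pool})\le\mathrm{MSE}(\hat a)-\frac{Kk\sigma_1^2}{n}\Big[r_*-\tfrac34\sqrt{1-K}\,\Delta-\tfrac85K\Delta^2\Big], \tag{10}$$
*with equality at $\beta=\delta=0$. If*
$$\|\delta\|_2\le\tfrac12\sigma_1\sqrt{k/n},$$
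*the bracket exceeds $0.07$, so $\hat w^{\rm pool}$ is strictly better than Cp for all $\beta$, $m$ and $\sigma_2$. This conclusion fails if $\frac12$ is replaced by any number greater than $\sqrt{r_*}=0.756\ldots$*

## 6. Extensions

**Other feature selection criteria.** The proof of Theorem 5(i) does not use the form of the penalty. That statement remains true if $\lambda\|\cdot\|_0$ is replaced in both estimators by any real-valued function of the support.

**Unknown variance.** Suppose only the ratio $\sigma_2/\sigma_1$ is known, and both criteria use the same positive estimate $\hat\sigma_1^2$ computed from full-model residuals. The statistic $T$ depends on the variances only through their ratio, and $\hat\sigma_1^2$ is independent of $(Z,H)$. Conditioning on it replaces $\lambda$ by $\lambda\hat\sigma_1^2/\sigma_1^2$. Hence Theorem 5(i) still holds.

**More features than observations.** Let $\delta=0$ and $B=\zeta A$, with $A$ possibly singular. Up to an additive constant, the target-only criterion is
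$$\|w-\beta\|_A^2-2U^\top(w-\beta)+\lambda\|w\|_0,\qquad U\sim N(0,A).$$
After division by $\sigma_1^2\sigma_2^2\sqrt{1+\zeta}$, criterion (2) with tuning (8) has the law of this expression plus $\tau\|w-\beta\|_A^2$, again up to a constant. The exchange argument of Lemma 1 then gives stochastic dominance in prediction error, including when $k>n$.

## 7. Conclusions

A sufficiently similar source task can be used to improve selection by an information criterion for every coefficient vector and every pair of full-rank designs. The tuning need not depend on the dissimilarity. For orthogonal Cp, pooling is enough. For correlated designs or large penalties, pooling can fail and the calibrated criterion succeeds. Our dominance results require a bound on the dissimilarity, and Remark 6 and Theorem 8 show that the calibrated and pooled estimators need one.

## References

- A. Chen, A. B. Owen and M. Shi. Data enriched linear regression. *Electronic Journal of Statistics*, 9:1078–1112, 2015.
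- S. Chen, N. V. Sahinidis and C. Gao. Transfer learning in information criteria-based feature selection. *Journal of Machine Learning Research*, 23(134):1–105, 2022. arXiv:2107.02847.
- H. Cherkaoui, H. Halconruy and Y. Petetin. When to transfer: Adaptive source selection for positive transfer in linear models. arXiv:2510.16986, 2025.
- D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81:425–455, 1994.
- T. Evgeniou and M. Pontil. Regularized multi-task learning. *Proceedings of KDD*, 109–117, 2004.
- A. V. Fiacco and G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, 1968.
- E. J. Green and W. E. Strawderman. A James–Stein type estimator for combining unbiased and possibly biased estimators. *Journal of the American Statistical Association*, 86:1001–1006, 1991.
- W. Jing, X. Chen, Y. Duan, K. Wang and Y. Zhang. Tuning-free covariance-aware sequential shrinkage for multi-source estimation. arXiv:2606.30615, 2026.
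- S. Li, T. T. Cai and H. Li. Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society B*, 84:149–173, 2022.
- C. L. Mallows. Some comments on Cp. *Technometrics*, 15:661–675, 1973.
- D. Obst, B. Ghattas, J. Cugliari, G. Oppenheim, S. Claudel and Y. Goude. Transfer learning for linear regression: A statistical test of gain. arXiv:2102.09504, 2021.
- G. Schwarz. Estimating the dimension of a model. *Annals of Statistics*, 6:461–464, 1978.
- Y. Tian and Y. Feng. Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association*, 118:2684–2697, 2023.

## Appendix A. Proofs of Main Results

### Proof of Lemma 1

Let $\nu<\nu'$. The criterion at $\nu$ is no larger at $\theta_\nu$ than at $\theta_{\nu'}$, and the reverse holds at $\nu'$. Adding these two inequalities gives
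$$(\nu'-\nu)\big(\|\theta_{\nu'}-q\|_L^2-\|\theta_\nu-q\|_L^2\big)\le0.\qquad\blacksquare$$

### Proof of Proposition 2

Let $\alpha_-$ and $\alpha_+$ be the smallest and largest eigenvalues of $A$. Fix $\nu\in(0,1]$ and put
$$W=A+\nu L\preceq(1+\nu)A,\qquad U=AZ+\nu Lq .$$
The vector $U$ is Gaussian with covariance $A$. Up to a constant, criterion (5) is
$$\theta^\top W\theta-2U^\top\theta+\lambda\|\theta\|_0. \tag{11}$$

For $S\subseteq\{1,\dots,k\}$, let $\theta^S$ equal $W_{SS}^{-1}U_S$ on $S$ and zero elsewhere. Minimizing (11) amounts to minimizing $-U_S^\top W_{SS}^{-1}U_S+\lambda|S|$ over $S$. These are distinct polynomials in $U$, so their values are almost surely distinct. Thus the minimizing set $\hat S$ is almost surely unique, and $\theta_\nu=\theta^{\hat S}$. We break ties by a fixed ordering of the subsets. Put $G=L(\theta_\nu-q)$.

*Step 1: the rate of decrease.* When $\hat S$ is unique, it is locally constant in $\nu$. Differentiating $W_{\hat S\hat S}\theta_{\hat S}=U_{\hat S}$ gives $d\theta_{\hat S}/d\nu=-W_{\hat S\hat S}^{-1}G_{\hat S}$. Therefore
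$$-\frac d{d\nu}\|\theta_\nu-q\|_L^2=2G_{\hat S}^\top W_{\hat S\hat S}^{-1}G_{\hat S}\ge\frac{2}{(1+\nu)\alpha_+}\sum_{j=1}^kG_j^2\,\mathbf 1\{j\in\hat S\}. \tag{12}$$

*Step 2: each feature is selected with probability at least $p$.* Fix $j$ and condition on all coordinates of $U$ except $U_j$. This determines the best set $S$ not containing $j$, and also $\theta^S$. Optimizing the $j$-th coordinate of $\theta^S$ lowers the quadratic part of (11) by $(U_j-(W\theta^S)_j)^2/W_{jj}$. If this exceeds $\lambda$, then $j\in\hat S$.

The conditional variance of $U_j$ is $1/(A^{-1})_{jj}\ge\alpha_-$, and $W_{jj}\le2\alpha_+$. Among intervals of a given length, the one centered at the mean has the largest normal probability. Hence
$$\Pr\{j\in\hat S\}\ge2Q\big(\sqrt{2\lambda\alpha_+/\alpha_-}\big)=p. \tag{13}$$

*Step 3: $G_j$ cannot concentrate near zero when $j$ is selected.* Let $l$ be the $j$-th column of $L$. Write
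$$U=U^0+zl,\qquad z=\frac{l^\top A^{-1}U}{l^\top A^{-1}l}.$$
Then $z$ is independent of $U^0$. Its variance is $1/(LA^{-1}L)_{jj}\ge1/L_{jj}$, so its density is at most $\sqrt{L_{jj}/(2\pi)}$.

For almost every $U^0$, the $z$-axis splits into finitely many intervals on which $\hat S$ is constant. Criterion (11) depends on $z$ only through $-2z\,l^\top\theta$. The exchange argument therefore shows that $G_j=l^\top(\theta_\nu-q)$ is nondecreasing in $z$. On an interval where $j\in\hat S$, it is affine with slope
$$l_{\hat S}^\top W_{\hat S\hat S}^{-1}l_{\hat S}\ge L_{jj}^2/W_{jj},$$
by the Cauchy–Schwarz inequality. It follows that $\{z:j\in\hat S,\ |G_j|\le x\}$ has Lebesgue measure at most $2xW_{jj}/L_{jj}^2$. Thus
$$\Pr\{j\in\hat S,\ |G_j|\le x\}\le2fx,\qquad f^2=\frac{W_{jj}^2}{2\pi L_{jj}^3}\le\frac{(1+\nu)^2\chi^3}{2\pi\alpha_-}. \tag{14}$$

*Step 4: integration.* By (13) and (14),
$$\mathbb E\,G_j^2\mathbf 1\{j\in\hat S\}\ge\int_0^{p/(2f)}2x(p-2fx)\,dx=\frac{p^3}{12f^2}\ge\frac{\pi p^3\alpha_-}{6\chi^3(1+\nu)^2}.$$
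The decrease of a nonincreasing function is at least the integral of minus its derivative. With $\bar\tau=\min(\tau,1)$, Lemma 1, (12) and Fubini's theorem give
$$\mathbb E\|\theta_0-q\|_L^2-\mathbb E\|\theta_\tau-q\|_L^2\ge\frac{\pi p^3k}{3\kappa\chi^3}\int_0^{\bar\tau}\frac{d\nu}{(1+\nu)^3}.$$
The integral is concave in $\bar\tau$ and equals $3/8$ at $\bar\tau=1$. It is therefore at least $3\bar\tau/8$. ∎

### Proof of Lemma 3

*Step 1: identities for a general threshold.* Put $P(\mu)=\int_{-t-\mu}^{t-\mu}\phi(z)\,dz$. The standard risk formula for hard thresholding (Donoho and Johnstone, 1994; also derived by CSG) is
$$r_t(\mu)=1+\int_{-t-\mu}^{t-\mu}(\mu^2-z^2)\phi(z)\,dz .$$
Differentiation gives
$$r_t'(\mu)=2\mu P(\mu)+(t^2-2t\mu)\phi(t-\mu)-(t^2+2t\mu)\phi(t+\mu).$$
Define $V_t(\mu)=r_t(\mu)-\mu r_t'(\mu)/2$. Then
$$\frac d{ds}\big[s\,r_t(\mu/\sqrt s)\big]=V_t(\mu/\sqrt s),\qquad V_t(\mu)=h_t(\mu)+h_t(-\mu), \tag{15}$$
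where
$$h_t(\mu)=Q(t-\mu)+\big[t-(1+t^2/2)\mu+t\mu^2\big]\phi(t-\mu).$$

*Step 2: the effect of variance.* From now on $t=\sqrt2$. Then $h_t'(\mu)=(1-t\mu+4\mu^2-t\mu^3)\phi(t-\mu)$. With $u=t\mu$,
$$\frac{V_t'(\mu)}{2\phi(t)e^{-\mu^2/2}}=(1+2u^2)\sinh u-u\Big(1+\frac{u^2}2\Big)\cosh u=\sum_{j\ge1}\frac{j\,[(2j+1)(5-2j)-2]}{(2j+1)!}\,u^{2j+1}.$$
The coefficients are positive for $j=1,2$ and negative for $j\ge3$. After division by $u^5$, the series decreases strictly from $+\infty$ to $-\infty$ on $u>0$. So the even function $V_t$ first increases and then decreases on $[0,\infty)$.

Since $V_t(0)=r_*$ and $V_t(\infty)=1>r_*$, we have $V_t\ge r_*$ everywhere. Integrating (15) over $[s,1]$ yields
$$s\,r(\mu/\sqrt s)\le r(\mu)-r_*(1-s). \tag{16}$$
Letting $s\to0$ also gives $r(\mu)\ge r_*$.

*Step 3: the effect of bias.* Let
$$g(x)=\int_{-t}^tz\phi(z-x)\,dz=xP(x)-\phi(t-x)+\phi(t+x).$$
With $x=(\mu+b)/\sqrt s$, the risk in the lemma is $\mathcal R(b)=s\,r(x)-2b\sqrt s\,g(x)+b^2$. Hence
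$$\mathcal R'(b)=\sqrt s\,J(x)+2b\,(1-g'(x)),$$
where
$$J(x)=r'(x)-2g(x)=2t\big[(t-x)\phi(t-x)-(t+x)\phi(t+x)\big].$$

The function $J$ is odd. For $0\le x\le t$, both products in the bracket lie in $[0,\phi(1)]$. For $x>t$, the first lies in $[-\phi(1),0]$ and the second in $[0,2t\phi(2t)]$. Thus
$$|J|\le2t\,[\phi(1)+2t\phi(2t)]<3/4 .$$
Moreover, $g'(x)=P(x)-t\phi(t-x)-t\phi(t+x)$ and $P(x)\ge2t\phi(t+|x|)$. So $1-g'\le1+t\phi(0)<8/5$.

Integrating from $0$ to $b$ gives $\mathcal R(b)\le\mathcal R(0)+\frac34\sqrt s|b|+\frac85b^2$. Finally, (16) bounds $\mathcal R(0)$. ∎

### Proof of Proposition 4

For $t\ge4$, the bound $Q(x)\le\phi(x)/x$ gives
$$h_t(1)\le\big(\tfrac13+2t-1-\tfrac{t^2}2\big)\phi(t-1)\le-\tfrac23\phi(t-1),$$
$$h_t(-1)\le\big(2t+2+\tfrac{t^2}2\big)e^{-2t}\phi(t-1)\le18e^{-8}\phi(t-1).$$
Therefore
$$V_t(1)\le-\tfrac12\phi(t-1)\qquad(t\ge4). \tag{17}$$

(i) Rescale so that $A=1$, and take $\beta=1$. The risks of $\hat a$ and $\hat w^{\rm pool}$ are the values of $s\,r_{\sqrt\lambda}(1/\sqrt s)$ at $s=1$ and $s=1/(1+\zeta)$. By (15) and (17), the second is larger for small $\zeta$, that is, for large $\sigma_2$.

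(ii) Take $n=m=k$ and $\sigma_1=1$, and let $e_1,\dots,e_k$ be the standard basis. For $\omega>0$, let $X$ have the columns
$$e_1,\ \dots,\ e_{k-1},\ \ e_1+\dots+e_{k-1}+\omega e_k .$$
Take $\beta=\omega^{-1}(-1,\dots,-1,1)^\top$, so that $X\beta=e_k$. Each of the two estimators applies Cp with variance $s$ to a response $Y=e_k+\sqrt s\,\xi$, where $\xi\sim N(0,I)$. The values of $s$ are again $1$ and $1/(1+\zeta)$.

As $\omega\to0$, each proper subset $S$ of the columns tends to a linearly independent family in $e_k^\perp$. Let $\Pi_S$ be the projection onto its span. Put $\xi'=\xi-\xi_ke_k$ and
$$\Theta=2k-\min_{S\text{ proper}}\big(\|\xi'-\Pi_S\xi'\|_2^2+2|S|\big).$$
This variable does not depend on $s$ or $\xi_k$. Restricting the minimum to subsets of the first $k-1$ columns gives the lower bound in
$$2+\sum_{j<k}(2-\xi_j^2)_+\le\Theta\le2k .$$

Almost surely, for small $\omega$, the full model is selected exactly when $Y_k^2/s>\Theta$. The fitted coefficients of all proper submodels stay bounded. Thus $\omega^2/k$ times the squared error tends to $(Y_k\mathbf 1\{Y_k^2>s\Theta\}-1)^2$. It is also bounded by a constant multiple of $1+\|\xi\|_2^2$. By dominated convergence,
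$$\frac{\omega^2}{k}\,\mathrm{MSE}\longrightarrow F(s)=\mathbb E\big[s\,r_{\sqrt\Theta}(1/\sqrt s)\big].$$

By (15) and (17), for an absolute constant $C$,
$$F'(1)=\mathbb E\,V_{\sqrt\Theta}(1)\le C\Pr\{\Theta<16\}-\frac{e^{-k}}{2\sqrt{2\pi}}\Pr\{\Theta\ge16\}.$$
As $a\to\infty$, $\mathbb E\,e^{-a(2-\xi_1^2)_+}\to2Q(\sqrt2)<1/5$. Markov's inequality with a large fixed $a$ therefore gives $\Pr\{\Theta<16\}=O(5^{-k})$. Hence $F'(1)<0$ for all large $k$. Choose $\zeta$ so small that $F(1/(1+\zeta))>F(1)$, and then choose $\omega$ small. ∎

### Proof of Theorem 5

*Step 1: the law of $\hat w$.* The vectors $\bar Z$ and $H-Z$ are uncorrelated, with covariances $(A+B)^{-1}$ and $A^{-1}+B^{-1}$. Hence
$$\operatorname{Cov}(T)=(A+B)^{-1}+\Gamma=M^{-1}AM^{-1}.$$
By (7), $T=(I-D)Z+DH$ for a deterministic matrix $D$. Thus $MT\sim N(M\beta+MD\delta,\,A)$. Define
$$u=(\tau L)^{-1}MD\delta,\qquad q=\beta+u .$$
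Then $AZ+\tau Lq$ has the same Gaussian law as $MT$.

Both $\hat w$ and $\theta_\tau$ minimize (11) with $W=M$. The first uses $U=MT$ and the second uses $U=AZ+\tau Lq$. The minimizer is almost surely unique, so
$$\hat w\overset{d}{=}\theta_\tau,\qquad\hat a=\theta_0 . \tag{18}$$

*Step 2: the size of $u$.* Since $Z$ and $H$ are independent, $DB^{-1}D^\top\preceq\operatorname{Cov}(T)$. Equivalently, $A^{-1/2}MDB^{-1/2}$ has operator norm at most one. Using $L^{-1}\preceq\chi A^{-1}$, we get
$$\|u\|_L=\tau^{-1}\|MD\delta\|_{L^{-1}}\le\tau^{-1}\sqrt\chi\,\|\delta\|_B=\varrho .$$

*Step 3: part (i).* By Lemma 1,
$$\|\theta_\tau-\beta\|_L\le\|\theta_\tau-q\|_L+\varrho\le\|\theta_0-q\|_L+\varrho\le\|\theta_0-\beta\|_L+2\varrho .$$
Now apply (18).

*Step 4: part (ii).* Comparing the target criterion at $\hat a$ and at $Z$ gives $\|\hat a-Z\|_A^2\le\lambda k$. Since $\mathbb E\|Z-\beta\|_A^2=k$, Minkowski's inequality yields
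$$R_L(\hat a)\le(1+\sqrt\lambda)^2k. \tag{19}$$
Expanding squares,
$$\|\theta_\tau-\beta\|_L^2-\|\theta_0-\beta\|_L^2=\|\theta_\tau-q\|_L^2-\|\theta_0-q\|_L^2+2u^\top L(\theta_\tau-\theta_0).$$
By Lemma 1,
$$\|\theta_\tau-\theta_0\|_L\le2\|\theta_0-q\|_L\le2\big(\|\theta_0-\beta\|_L+\varrho\big).$$
Taking expectations and using Proposition 2, (18) and (19) proves (ii).

*Step 5: part (iii).* Condition (9) says that $\varrho\le\gamma\sqrt k/[10(1+\sqrt\lambda)]$. Since $\gamma\le1$, the last term in (ii) is at most $0.4\gamma k+0.04\gamma k<\gamma k/2$. The second inequality in (iii) follows from (19). ∎

### Proof of Theorem 7

Assume $c_0\le1/100$ and put $d_*=\max_i|d_i|$, so that $d_*^2\le c_0K$. Recall that $K=1/(1+v)$. Below, $C$ denotes absolute constants that do not depend on $c_0$.

*Step 1: reduction to one coordinate.* Fix $i$, and write $d=d_i$ and $\mu=\sqrt n\beta_i/\sigma_1$. The variables $x_1=\sqrt nZ_i/\sigma_1$ and $x_2=\sqrt nH_i/\sigma_1$ are independent, with laws $N(\mu,1)$ and $N(\mu+d,v)$.

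Divide (2) by $\sigma_1^2\sigma_2^2$. Up to a common constant, excluding feature $i$ costs $x_1^2+x_2^2/v$, and including it costs
$$c+\min_{a_1,a_2}\Big\{(a_1-x_1)^2+\frac{(a_2-x_2)^2}v+\frac{(a_1-a_2)^2}{d^2}\Big\}=c+w(x_1-x_2)^2,\qquad w=\frac1{1+v+d^2}.$$
For $d=0$, the last term in braces is read as the constraint $a_1=a_2$. With $s=1-w$, the minimizing $a_1$ is $\bar x=sx_1+wx_2$. Rearranging the difference of the two costs shows that the standardized estimator is
$$\bar x\,\mathbf 1\{\bar x^2/s+E>c\},\qquad E=\frac{d^2x_2^2}{v(v+d^2)}. \tag{20}$$
Here $\bar x$ has bias $wd$ and variance $s'=s-w^2d^2$, so $\mathbb E(\bar x-\mu)^2=s$. Also, $K/(1+d^2)\le w\le K$.

We have $\sqrt{(1+d^2)(1+d^2/v)}\ge1+d^2/\sqrt v\ge1+2d^2/(1+v)$. This gives the upper bound in
$$2-\tfrac12(1+1/v)\,d_*^2\le c\le2. \tag{21}$$
The lower bound follows from $[(1+a)(1+b)]^{-1/2}\ge1-(a+b)/2$ for $a,b\ge0$. It suffices to show that (20) has risk at most $r(\mu)-K/5$.

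*Step 2: the case $v\le1/20$.* Here $s\le v+d^2\le0.06$. By (21), the estimator (20) differs from $\bar x$ by at most $\sqrt{2s}$. Its risk is therefore at most $(1+\sqrt2)^2s<0.35$. This is less than $r_*-1/5\le r(\mu)-K/5$.

*Step 3: the case $v>1/20$.* Here $s\ge1-K>1/21$. Since $1-s'\ge K/1.01$ and $|wd|\le K/10$, Lemma 3 shows that the comparison estimator $\bar x\mathbf 1\{\bar x^2>2s'\}$ has risk at most
$$r(\mu)-K\big(r_*/1.01-0.075-0.016\big)\le r(\mu)-0.47K .$$

Put $N=(x_2-x_1-d)/\sqrt{1+v}\sim N(0,1)$. If the comparison estimator and (20) disagree, then
$$0\le2-\bar x^2/s\le(2-c)+E+2w^2d^2/s\le Cd_*^2(1+N^2). \tag{22}$$
The last inequality uses (21), $v>1/20$, $\bar x^2\le2$, and $x_2=\bar x+s(d+\sqrt{1+v}\,N)$. For given $N$, (22) confines $\bar x$ to a set of Lebesgue measure at most $Cd_*^2(1+N^2)$. On that set the two losses differ by at most
$$|\bar x^2-2\mu\bar x|\le C(1+|\bar x-\mu|).$$

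Write $\bar x=[(1-K)x_1+Kx_2]+(w-K)(x_2-x_1)$. The bracket is independent of $N$. So, given $N$, the variable $\bar x-\mu$ is normal with variance $1-K\in(1/21,1)$ and mean $wd+(w-K)\sqrt{1+v}\,N$. This mean is at most $1+|N|$ in absolute value. Hence $(1+|z-\mu|)$ times the conditional density of $\bar x$ at $z$ is at most $C(1+|N|)$, for all $z$.

The two risks therefore differ by at most
$$Cd_*^2\,\mathbb E\big[(1+|N|)(1+N^2)\big]\le C'c_0K,$$
with $C'$ absolute. Choose $c_0$ so that $C'c_0\le0.27$. Summing over $i$ and multiplying by $\sigma_1^2/n$ completes the proof. ∎

### Proof of Theorem 8

In the standardized units above, coordinate $i$ of $\hat w^{\rm pool}$ is $\bar x\mathbf 1\{\bar x^2>2(1-K)\}$, where $\bar x\sim N(\mu_i+Kd_i,\,1-K)$. Apply Lemma 3 and sum over $i$, using $\sum_id_i^2=k\Delta^2$ and $\sum_i|d_i|\le k\Delta$. This gives (10). At $\beta=\delta=0$, the coordinate risks are exactly $(1-K)r_*$ and $r_*$, so equality holds.

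If $\Delta\le1/2$, the inequality $\sqrt{1-K}\le5/4-K$ shows that the bracket is at least
$$r_*-\tfrac38\big(\tfrac54-K\big)-\tfrac25K\ge r_*-0.49375>0.07 .$$

Finally, take $\beta=0$ and let $\sigma_2\to0$, so that $K\to1$. Then $\mathrm{MSE}(\hat w^{\rm pool})\to\|\delta\|_2^2=\Delta^2k\sigma_1^2/n$, whereas $\mathrm{MSE}(\hat a)=r_*k\sigma_1^2/n$. Dominance therefore fails for small $\sigma_2$ whenever $\Delta>\sqrt{r_*}$. ∎
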